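# SHARP EXPONENTS FOR ACCURATE FORESTS FROM DISTANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost by building an accurate phylogenetic forest from the distance matrix instead of the sequences, in the Cavender-Farris-Neyman model with no bounds on the edge lengths. Suppose that $k$ sites let a method that makes no false assertions, with high probability, recover a whole tree on $n$ taxa. For each $2\le j\le n-2$, we show that a distance method with the same guarantee needs $k^{2-1/j}$ sites in the worst case to reach a forest with $n-j-1$ components, up to factors polynomial in $n$. The first quartet therefore costs $k^{3/2}$ sites, and the whole tree costs $k^{2-1/(n-2)}$. The lower bound holds for arbitrary functions of the exact pairwise counts. The matching upper bound comes from an $O(n^4)$-time algorithm that knows nothing about the edge lengths. We also prove a nearly quadratic worst-case loss for all methods based on pattern counts of a bounded number of taxa, including quartet methods.

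## 1. Introduction

When sequences are too short to determine a phylogeny, one can still ask for a forest of edge-disjoint subtrees, all of which can be trusted. Mossel [10] showed how to build such a forest given bounds on the edge lengths. Daskalakis, Hill, Jaffe, Mihaescu, Mossel and Rao [2] removed the need for these bounds by testing each quartet for reliability, with the aim of returning as much of the tree as the data support. Their algorithm reads the data only through the distance matrix. We ask how close any algorithm with these two features can come to that aim.

Later forest algorithms contract short edges [3] or infer ancestral sequences [9]; see also [6]. The lower bounds in this line of work [3, 8, 10] let an adversary perturb the true distances. As Roch [11] observed, such bounds need not apply to a matrix computed from sequences, whose errors are correlated. He asked whether distance methods converge significantly more slowly than methods that read the whole alignment. He then showed that they achieve the optimal length $O(\log n)$ when edge lengths are discretized, bounded below, and under the Kesten-Stigum threshold [12].

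In the other direction, different alignments can have the same distances [14], and pairwise comparisons can fail to identify the tree under unknown rate variation across sites [13]. Neither fact gives a sequence length bound in the basic model, where distances do identify the tree. The short-edge lower bound of Steel and Székely [15] applies to all methods alike. The closest quantitative comparison we know is due to Choo, Dagan, Daskalakis and Kandiros [1]: two tree models whose pairwise correlations agree to within $\epsilon$ are within $O(n^6\epsilon)$ in total variation. One can deduce that, to recover a whole tree, it is enough for a distance method to square the sequence length, up to a factor polynomial in $n$.

In this paper we find the exact worst-case exponents in the two-state model. If $k$ sites certify the whole tree, then distance methods are guaranteed a first internal edge at length $k^{3/2}$, a second at $k^{5/3}$, a third at $k^{7/4}$, and so on. None of these exponents can be lowered. All of this is up to factors polynomial in $n$, which we have not optimized, so the separation takes effect when $k$ exceeds a fixed power of $n$. The hard trees have edges of length about $n/k$. Such edges are allowed in the setting of [2] and excluded in that of [12].

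The next subsection states the results. Section 2 constructs the hard trees and proves the lower bound. Section 3 describes our distance method, and Section 4 shows that it attains the same exponents.

### 1.1. Definitions and notation

A *model tree* $T$ is an unrooted binary tree, leaf-labelled by a set $S$ of $n\ge4$ taxa, with a mutation probability $p(e)\in(0,1/2)$ on each edge. In the Cavender-Farris-Neyman (CFN) model, one vertex receives a uniform state in $\{-1,1\}$, and the state changes across each edge $e$ independently with probability $p(e)$. The resulting pattern $\sigma\in\{-1,1\}^S$ is a *site*. Sites are independent.

Put $\theta(e)=1-2p(e)$, and let $\theta(u,v)=\mathbb E[\sigma_u\sigma_v]$ be the product of $\theta(e)$ along the path from $u$ to $v$. For taxa $u,v$, let $c(u,v)$ be the average of $\sigma_u\sigma_v$ over the observed sites. The matrix $c$ is equivalent to the matrix of Hamming distances. A *branch* at a vertex is one of its edges together with everything beyond that edge. We write TV for total variation distance.

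A *forest* is a partition of $S$ into *components*, with a binary topology on each. It is *correct* for $T$ if the topology on each component $C$ is the restriction $T|C$, and the components span edge-disjoint subtrees of $T$. One triple together with $n-3$ singletons is always correct, so $n-2$ components can be achieved without data.

**Definition 1.** *A* method *is a possibly randomized map from sites to forests. It is* $\delta$-accurate *if, for every model tree on $S$, its output is correct with probability at least $1-\delta$. It is* accurate *if this holds with $\delta=1/10$. A model tree $T$ is* $k$-certifiable *if some accurate method, given $k$ sites from $T$, returns $T$ as a single component with probability at least $9/10$.*

**Definition 2.** *The* $t$-tables *of the data record, for each set of $t$ taxa, the number of sites showing each of the $2^t$ patterns on that set. A method has* order $t$ *if it depends on the data only through the $t$-tables. Following* [11], *a* distance method *is a method of order $2$.*

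The algorithm of [2] is a distance method. A method that scores each quartet from its pattern counts, for instance by likelihood, and then combines the scores has order $4$.

**Theorem 1.** *Let $2\le j\le n-2$ and $k\ge4\cdot10^4n^3$. There is a $k$-certifiable model tree $T$ on $n$ taxa such that the following hold whenever $2\le t\le n$ and*
$$m\le \frac{k^{2-(t-1)/j}}{(10n)^{4t+4}}.$$

1. *Given $m$ sites from $T$, every accurate method of order $t$ returns at least $n-j$ components with probability at least $3/4$.*
2. *There is a model tree $T'$ of a different topology, with mutation probabilities between the smallest and largest of those of $T$, such that every method of order $t$ on $m$ sites fails to return the true tree with probability at least $9/20$ on one of $T,T'$.*

The second part shows that the cost of recovering the whole tree remains if we reveal bounds on the edge lengths and drop the demand for accuracy. For fixed $t$ and large $k$, taking $j=n-2=\lceil\log_2k\rceil$ gives a lower bound of $k^2/\mathrm{poly}(\log k)$.

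**Theorem 2.** *For each $\delta\in(0,1)$ there is a $\delta$-accurate distance method that takes only $c$, $m$ and $\delta$ as input, runs in $O(n^4)$ time, and has the following property. If $T$ is $k$-certifiable, $2\le j\le n-2$, and the number of sites satisfies*
$$m\ge(20n)^5\,k^{2-1/j}\ln(2n^3/\delta),$$
*then with probability at least $1-\delta$ it returns a correct forest having a component of at least $j+2$ taxa, and hence at most $n-j-1$ components.*

**Corollary 1.** *Fix $n\ge4$ and $\gamma\in(1,2)$ with $1/(2-\gamma)$ not an integer. For all large $k$, the least number of components that an accurate distance method on $\lceil k^\gamma\rceil$ sites can guarantee, with probability $9/10$ on every $k$-certifiable tree, is exactly*
$$\max\left\{1,\ n-1-\left\lfloor\frac1{2-\gamma}\right\rfloor\right\}.$$

*Proof.* Let $i=\lfloor1/(2-\gamma)\rfloor$, so that $2-1/i<\gamma<2-1/(i+1)$. The upper bound is trivial if $i=1$, and otherwise follows from Theorem 2 with $j=\min\{i,n-2\}$. The lower bound is trivial if $i\ge n-2$, and otherwise follows from Theorem 1 with $t=2$ and $j=i+1$. □

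## 2. Our Construction

We first describe the idea. A very short path joins a taxon $b$ to a clade of $j$ taxa, and the remaining taxa hang from this path. Their positions are revealed at the rare sites where the path mutates. With the alignment in hand, these sites can be recognized, because all $j$ members of the clade disagree with $b$ at once. A pairwise count consults only one member of the clade at a time, and that member's own mutations are far more frequent than those of the path.

Let $T$ be the caterpillar whose taxa appear in the order
$$r_1,\dots,r_j,\ a_1,\dots,a_{n-j-1},\ b.$$
Let $R$ be the set of the $r_i$, let $A$ be the set of the $a_i$, and let $o$ be the neighbor of $r_j$. For an edge $e$, let $\nu(e)$ be the number of taxa of $R$ that $e$ separates from $b$. Set
$$p(e)=\kappa\rho^{\nu(e)},\qquad \kappa=\frac1{100n^2},\qquad \rho=\left(\frac{10^4n^3}{k}\right)^{1/j}.$$
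Pendant edges have mutation probability $\kappa$ in $A$ and $\kappa\rho$ in $R$. Each edge on the path from $o$ to $b$ has mutation probability
$$f=\kappa\rho^j=100n/k.$$
Our assumption on $k$ gives $\rho^j\le1/4$. Hence $\rho^{j-1}\le1/2$ and $f\le\kappa\rho/2$. Also $\sum_ep(e)\le2n\kappa\le1/200$.

### 2.1. A Split Reliability Criterion

We certify $T$ with a test on pairs of sites. A pair $(\sigma,\sigma')$ *shows* the bipartition of $S$ given by the signs of the products $\sigma_x\sigma'_x$. The pair is *plain* if $\sigma$ or $\sigma'$ is constant. The test asks whether a bipartition occurs more often than superpositions of other patterns can explain. This is in the spirit of the Hadamard conjugation of Hendy and Penny [7], and the proof of Lemma 1 is a switching argument of the kind introduced in [5].

**Algorithm 1** (Split Reliability Criterion)

```
INPUT: k sites
Group the sites into floor(k/2) disjoint pairs.
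for each bipartition that is shown and has two or more taxa on each side do
  accept it if at least 36n pairs show it and at least 3/4 of these are plain
end for
if the accepted bipartitions are the n-3 internal splits of a binary tree then
  return that tree
else
  return n singletons
end if
```

**Lemma 1.** *Algorithm 1 is accurate.*

*Proof.* Consider any model tree and fix a taxon $b$. Identify a bipartition with its side $U$ not containing $b$. For an edge set $H$, let $\partial H$ be the set of taxa whose path to $b$ contains an odd number of edges of $H$. If $F,F'$ are the sets of mutated edges at two sites, the pair shows $\partial(F\triangle F')=\partial F\triangle\partial F'$. It is plain exactly when $\partial F$ or $\partial F'$ is empty.

Suppose $U\ne\emptyset$ is not a split of the tree, so $U\ne\partial\{e\}$ for every edge $e$. Condition on $F\triangle F'=H$, where $\partial H=U$, and fix $e\in H$. The involution
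$$(F,F')\mapsto(F\triangle\{e\},F'\triangle\{e\})$$
preserves $H$. It also preserves probability, since it moves $e$ from one set to the other. It sends a plain pair to a pair with patterns $\partial\{e\}$ and $U\triangle\partial\{e\}$, both nonempty. So a pair showing $U$ is plain with conditional probability at most $1/2$.

By Hoeffding's inequality, conditional on which pairs show $U$, the probability of accepting $U$ is at most $e^{-36n/8}$. The probability of accepting any false split is thus at most $2^ne^{-4.5n}<1/10$. □

**Lemma 2.** *On the tree $T$ constructed above, Algorithm 1 returns $T$ with probability at least $9/10$. Thus $T$ is $k$-certifiable.*

*Proof.* Let $e$ be an internal edge and $U=\partial\{e\}$. If $\partial H=U$, every taxon of $U\cap R$ is separated from $b$ by an edge of $H$. Hence $\sum_{e'\in H}\nu(e')\ge\nu(e)$. Apart from $\{e\}$, every such $H$ has at least two edges. Each edge $e'$ lies in $F\triangle F'$ independently with probability at most $2p(e')$, so
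$$\mathbb P[\text{a pair shows }U]\le2p(e)+\rho^{\nu(e)}\sum_{i\ge2}\binom{2n}{i}(2\kappa)^i\le2p(e)+\rho^{\nu(e)}(4n\kappa)^2=2.16\,p(e).$$
Considering only $\{F,F'\}=\{\emptyset,\{e\}\}$ gives
$$\mathbb P[\text{a pair shows }U\text{ and is plain}]\ge2p(e)(1-1/200)^2\ge1.98\,p(e).$$
So a pair showing $U$ is plain with conditional probability at least $11/12$.

The expected number of pairs showing $U$ is at least $1.98f\lfloor k/2\rfloor\ge72n$. By the Chernoff bound, there are fewer than $36n$ with probability at most $e^{-9n}$. Given at least $36n$, Hoeffding's inequality bounds the probability that fewer than $3/4$ are plain by $e^{-2n}$. Together with the bound in the proof of Lemma 1, the failure probability is at most
$$n(e^{-9n}+e^{-2n})+2^ne^{-4.5n}<1/10.\qquad\square$$

### 2.2. Hiding Rare Sites in the Tables

For $a\in A$, let $\sigma^a$ be the pattern $\sigma$ with the state of $a$ reversed. Call a pattern *$a$-simple* if at most $t-1$ taxa other than $a$ disagree with $b$. We show that any change at $a$ has the same effect on the tables as a few changes to the counts of $a$-simple patterns, and that sampling noise in those counts hides it.

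**Lemma 3.** *Let $P,Q$ be laws on $\{-1,1\}^S$ that give probability at least $\omega$ to every $a$-simple pattern, for every $a\in A$. Suppose they have a coupling in which the two patterns always agree outside $A$, and are equal with probability at least $1-\epsilon$. Then the laws of the $t$-tables of $m$ sites from $P$ and from $Q$ are at total variation distance at most*
$$\epsilon\,n(2n)^{t-1}\sqrt{2m/\omega}.$$

*Proof.* Let $\Phi(\sigma)$ be the vector of $t$-tables of the single site $\sigma$. The tables of a sample are the sum of these vectors. Let $X$ be the tables of $s\ge0$ independent sites, all from the same law $P'\in\{P,Q\}$. For a fixed vector $v$, put $\|v\|=\mathrm{TV}(X,X+v)$. Then $\|-v\|=\|v\|$ and $\|v+v'\|\le\|v\|+\|v'\|$.

First consider simple patterns. Let $N$ and $N'$ be the vectors of full pattern counts of $s$ and $s+1$ sites from $P'$. By the multinomial formula, the law of $N$ with one extra copy of $\tau$ has density $N'_\tau/((s+1)P'(\tau))$ with respect to the law of $N'$. These two laws are therefore at distance
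$$\frac12\,\mathbb E\left|\frac{N'_\tau}{(s+1)P'(\tau)}-1\right|\le\frac1{2\sqrt{(s+1)P'(\tau)}}.$$
The tables are a function of the pattern counts. If $\tau$ is $a$-simple then so is $\tau^a$, and the triangle inequality gives
$$\|\Phi(\tau)-\Phi(\tau^a)\|\le((s+1)\omega)^{-1/2}.\tag{1}$$

Next consider arbitrary patterns. Fix $a\in A$ and states for $a$ and $b$. For $I\subseteq S\setminus\{a,b\}$, let $\tau_I$ be the pattern with these states in which $I$ is the set of other taxa disagreeing with $b$. Put $\psi(I)=\Phi(\tau_I)-\Phi(\tau_I^a)$. A coordinate of $\psi$ vanishes unless its set of $t$ taxa contains $a$. So each coordinate depends on the membership in $I$ of at most $t-1$ taxa. In the Möbius expansion
$$\psi(I)=\sum_{I'\subseteq I}\ \sum_{I''\subseteq I'}(-1)^{|I'\setminus I''|}\psi(I''),$$
the inner sum therefore vanishes when $|I'|\ge t$. At most $\sum_{i<t}\binom{n-2}{i}2^i\le(2n)^{t-1}$ terms remain, and (1) applies to each. Changing the taxa of $A$ one at a time, we obtain
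$$\|\Phi(\sigma)-\Phi(\sigma')\|\le n(2n)^{t-1}((s+1)\omega)^{-1/2}\tag{2}$$
whenever $\sigma$ and $\sigma'$ agree outside $A$.

Finally, change the law of the $m$ sites from $P$ to $Q$ one site at a time. At each step, at least $s=\lceil(m-1)/2\rceil$ of the other sites have a common law. Use $s$ of them to form $X$; adding the remaining independent sites cannot increase total variation. Couple the changing site as in the hypothesis. Since $s+1\ge m/2$, inequality (2) bounds the cost of the step by $\epsilon n(2n)^{t-1}\sqrt{2/(m\omega)}$. Summing over the $m$ steps proves the lemma. □

### 2.3. The Lower Bound

*Proof of Theorem 1.* We compare $T$ with two other trees.

Form $T_0$ by moving the pendant edges of all taxa of $A$ to the vertex $o$. The path from $o$ to $b$ becomes one edge with the same value of $\theta(o,b)$. The vertex $o$ now has $n-j+2$ branches. Couple $T$ and $T_0$ by using the same state at $o$ and the same mutations. The two patterns agree outside $A$, and they are equal unless an edge of the path from $o$ to $b$ mutates. This has probability at most $nf$.

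Form $T'$ from $T$ by moving the pendant edge of $a_1$ to a point on the pendant edge of $r_j$, at mutation probability $f$ from $o$. Suppress the resulting vertex of degree two. The taxa $a_1,r_j$ form a cherry in $T'$ but not in $T$. The new pendant edge of $r_j$ has mutation probability $(\kappa\rho-f)/(1-2f)\in[\kappa\rho/2,\kappa\rho]$, and the merged edge has $2f(1-f)$. So all mutation probabilities of $T'$ lie in $[f,\kappa]$. In the natural coupling with $T$, only $a_1$ can differ, and it does so with probability at most $2f\le nf$.

In each of the three trees, an $a$-simple pattern can be produced by mutating exactly the pendant edges of the taxa that disagree with $b$. Its probability is at least
$$\tfrac12\cdot\tfrac{199}{200}\cdot\kappa\cdot\tfrac12(\kappa\rho)^{t-1}\ \ge\ \omega:=\kappa^t\rho^{t-1}/5.$$
Apply Lemma 3 with $\epsilon=nf$, and use $\rho\ge k^{-1/j}$. The distance between the laws of the $t$-tables under $T$ and under either $T_0$ or $T'$ satisfies
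$$\mathrm{TV}^2\le\frac{10\,n^4f^2(2n)^{2t-2}\,m}{\kappa^t\rho^{t-1}}\le10^5n^6(2n)^{2t-2}(10n)^{2t}\,\frac{m}{k^{2-(t-1)/j}}\le\frac1{100}.$$
So both distances are at most $1/10$. For $T'$, the two failure probabilities sum to at least $9/10$, which proves part 2.

For part 1, replace $o$ in $T_0$ by a uniformly random binary tree joining its $n-j+2$ branches. Give the new edges mutation probability zero, so that the law of the data is unchanged. For a fixed topology, a method's error probability is continuous in the mutation probabilities. An accurate method therefore errs with probability at most $1/10$ on each of these resolutions.

We claim that a fixed forest with fewer than $n-j$ components is correct for at most a third of the resolutions. Suppose at most one of its components meets several branches at $o$, and that component meets at most three. Then each of at least $n-j-1$ other branches contains a further component, a contradiction. So either one component meets four branches, or two components each meet at least two.

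In the first case, correctness prescribes the quartet split of four branches. In the second case, if the two components meet a common branch, they share its first edge and the forest is never correct. If they do not, edge-disjointness again prescribes the split of four branches. A prescribed split has probability $1/3$, which proves the claim.

It follows that under $T_0$ an accurate method returns fewer than $n-j$ components with probability at most $\frac32\cdot\frac1{10}=\frac3{20}$. If the method has order $t$, this probability under $T$ is at most $\frac3{20}+\frac1{10}=\frac14$. □

## 3. Our Algorithm

As in [2], we test quartets individually and combine those that pass. Our test uses the fact that two nearby taxa have nearly the same error in their correlations with a third taxon. A dynamic program then assembles the accepted quartets.

### 3.1. A Sharper Quartet Reliability Criterion

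For an ordered quadruple $(x,y,z,w)$ of distinct taxa, define
$$h=\frac{1-\theta(y,w)}2,\qquad D_x=\frac{\theta(x,y)-\theta(x,w)}2,\qquad D_z=\frac{\theta(z,y)-\theta(z,w)}2.$$
Let $\hat h,\hat D_x,\hat D_z$ be the same expressions with $c$ in place of $\theta$. Put
$$W=\theta(x,y)\theta(z,w)-\theta(x,w)\theta(z,y)=2\big(\theta(z,w)D_x-\theta(x,w)D_z\big).$$
Let $\Lambda$ be the largest of the four correlations in $W$. When $W>0$, call $\Gamma=h\Lambda^2/W^2$ the *cost* of the quadruple.

**Algorithm 2** (Quartet Reliability Criterion)

> INPUT: the matrix $c$ from $m$ sites, a parameter $\delta$, and a quadruple $(x,y,z,w)$.
>
> Set $\eta=\sqrt{2\ln(2n^3/\delta)/m}$ and $\zeta=\eta\sqrt{\hat h}+3\eta^2$.
>
> Accept $xy|zw$ if $X_1X_2-X_3X_4>0$ throughout the box
> $$|X_1-c(z,w)|\le4\eta,\quad |X_2-\hat D_x|\le\zeta,\quad |X_3-c(x,w)|\le4\eta,\quad |X_4-\hat D_z|\le\zeta.$$

It suffices to check the sixteen corners of the box.

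**Lemma 4.** *With probability at least $1-\delta$, the following hold for all quadruples simultaneously. Every accepted split is correct. If $W>0$ and $m\ge320000\,\Gamma\ln(2n^3/\delta)$, then $xy|zw$ is accepted.*

*Proof.* The variable $\sigma_x(\sigma_y-\sigma_w)/2$ lies in $[-1,1]$, with mean $D_x$ and second moment $h$. Apply Bernstein's inequality and take a union bound over at most $n^3$ triples. With probability at least $1-\delta$,
$$|\hat D_x-D_x|\le\eta\sqrt h+\eta^2$$
for all $x$ and all $y\ne w$. Assume this event. The case $x=y$ reads $|\hat h-h|\le\eta\sqrt h+\eta^2$, and so
$$\sqrt{\hat h}\le\sqrt h+\eta,\qquad \sqrt h\le\sqrt{\hat h}+2\eta,\qquad |c(y,w)-\theta(y,w)|\le\min\{2,\,2\eta+2\eta^2\}\le4\eta.$$
In particular $\eta\sqrt h+\eta^2\le\zeta\le\eta\sqrt h+4\eta^2$, and every box contains the true values. Acceptance thus implies $W>0$. The split $xz|yw$ gives $W=0$ and the split $xw|yz$ gives $W<0$, so an accepted split is correct.

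For the second assertion, the triangle inequality in $T$ gives $\theta(x,w)\ge\theta(x,y)\theta(y,w)$, and likewise with $y,w$ exchanged or with $z$ in place of $x$. Hence $|D_x|,|D_z|\le h\Lambda$ and $W\le4h\Lambda^2$. The hypothesis on $m$ says that
$$\eta\le\frac{W}{400\Lambda\sqrt h}.$$
It follows that $\eta\le\min\{\sqrt h,\Lambda\}$ and $\zeta\le5\eta\sqrt h$. At every point of the box,
$$|X_1X_2-X_3X_4-W/2|\le4\zeta\Lambda+16\eta h\Lambda+32\eta\zeta\le196\,\eta\Lambda\sqrt h<W/2.$$
So the split is accepted. □

### 3.2. Component Reconstruction

Let $\mathcal Q$ be the set of accepted splits. A *state* $(y;z,w)$ consists of a taxon $y$ and an unordered pair of other taxa. We associate rooted trees with states by two rules:

1. The single leaf $y$ is a $(y;z,w)$-tree.
2. If $xy|zw\in\mathcal Q$, then joining a $(y;x,w)$-tree and an $(x;y,w)$-tree at a new root gives a $(y;z,w)$-tree.

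In rule 2, either member of the pair may play the role of $w$. We say that $(y;z,w)$ *depends* on the two states used there.

**Algorithm 3** (Forest Reconstruction)

```
Run Algorithm 2 on all ordered quadruples.
Sort the states topologically by dependence.
For each state, find a tree with the most leaves by dynamic programming.
Choose y, z, w maximizing the total size of the trees found for
  (y;z,w), (z;y,w) and (w;y,z), and join these three at a new vertex.
return this tree, with all other taxa as singletons
(If a cycle, a size above n, or a repeated leaf in the final tree
  is found, return n singletons instead.)
```

We use the representative quartets of Erdős, Steel, Székely and Warnow [4]. The *representative* of a branch at a vertex $v$ is its taxon $x$ with largest $\theta(v,x)$, with ties broken by a fixed order on $S$. For an internal edge $e=uv$, let $x,y$ represent the two other branches at $u$, and let $z,w$ represent the two other branches at $v$. Name them so that the same rule prefers $y$ to $x$ and $w$ to $z$. We call $(x,y,z,w)$ the *representative quadruple* of $e$.

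**Lemma 5.** *If every split in $\mathcal Q$ is correct, Algorithm 3 returns a correct forest. If $\mathcal Q$ also contains the splits of the representative quadruples of a connected set $J$ of internal edges, then some component has at least $|J|+3$ taxa.*

*Proof.* Let $B(y;z,w)$ be the branch containing $y$ at the median of $y,z,w$. If $xy|zw$ is correct, the median $u$ of $x,y,w$ lies strictly inside this branch. Moreover, $B(y;x,w)$ and $B(x;y,w)$ are the two branches at $u$ pointing away from $w$.

Dependence thus leads to strictly smaller branches and has no cycles. By induction, every $(y;z,w)$-tree has distinct leaves and is a rooted restriction of $B(y;z,w)$. The three trees joined in the last step lie in the three branches at one vertex, so their join is a restriction of $T$. Singletons span no edges, so the forest is correct.

For the second assertion, let $e=uv$ have representative quadruple $(x,y,z,w)$. The three representatives at $v$ are $y,z,w$, and those at $u$ are $x,y,w$. Rule 2 therefore expands the state $(y;z,w)$ at $v$ into the states of the two onward branches at $u$. The same holds with $u$ and $v$ exchanged. Start from the three representatives at any vertex of $J$ and expand along every edge of $J$. Each expansion adds one leaf, giving $|J|+3$ in all. The dynamic program finds a tree at least this large. □

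### 3.3. Time complexity

There are $O(n^4)$ quartet tests, each taking a constant number of arithmetic operations. There are $O(n^3)$ states, each with $O(n)$ possible uses of rule 2. Given $c$, Algorithm 3 therefore runs in $O(n^4)$ time. By Lemmas 4 and 5, it is $\delta$-accurate for every $m$.

## 4. Subquadratic-length sequences

In this section we prove Theorem 2. We first find what $k$-certifiability forces on the surroundings of an edge. We then locate $j-1$ connected edges whose representative quadruples have small cost. No bounds on the edge lengths are used.

For an internal edge $e=uv$ with representative quadruple $(x,y,z,w)$, write
$$\varphi=1-\theta(e)^2,\qquad \theta_x=\theta(u,x),\quad\theta_y=\theta(u,y),\quad\theta_z=\theta(v,z),\quad\theta_w=\theta(v,w).$$
The *side* of $v$ is the component of $T-e$ containing $v$. A *cut beyond $v$* is a set of edges of this side that meets every path from $v$ to a taxon of this side.

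**Lemma 6.** *If $T$ is $k$-certifiable, then the following hold at $v$, and symmetrically at $u$.*

1. *$k\varphi\ge1$ and $\theta_z^{-2}\le2n^2k\varphi$.*
2. *If $\theta_w\le1/(2n)$, then $\theta_w^{-2}\le2n^2\varphi\sqrt k$.*
3. *Every cut $K$ beyond $v$ satisfies $\prod_{e'\in K}p(e')\le k\varphi^2$.*

*Proof.* Write $\theta=\theta(e)$. Multiply $\theta(e')$ by $\theta$ on the two other edges $e'$ at $v$, and contract $e$. Let $Q$ be the law of a site on the resulting tree, and $P$ the law on $T$. The new tree is a limit of model trees whose topology differs from that of $T$. So an accurate method returns $T$ with probability at most $1/10$ under $Q$, and certifiability gives $\mathrm{TV}(P^k,Q^k)\ge4/5$. The standard inequalities
$$\mathrm{TV}(P^k,Q^k)\le k\,\mathrm{TV}(P,Q),\qquad 4\,\mathrm{TV}(P^k,Q^k)^2\le(1+\chi^2(P\|Q))^k-1$$
now yield
$$k\,\mathrm{TV}(P,Q)\ge4/5,\qquad k\,\chi^2(P\|Q)\ge1.\tag{3}$$

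Number the branches at $v$ containing $z$ and $w$ by $1$ and $2$. Given $\sigma_v=s$, the law of the leaf pattern in branch $i$ has the form $P_i(\cdot)(1+sM_i(\cdot))$. Here $P_i$ is its unconditional law, and $M_i$ is symmetrically distributed under $P_i$. Given $\sigma_u=s$, the joint density of the two patterns with respect to $P_1\times P_2$ is
$$1+s\theta(M_1+M_2)+M_1M_2\ \text{ under }P,\qquad(1+s\theta M_1)(1+s\theta M_2)\ \text{ under }Q.$$
The difference is $\varphi M_1M_2$. Given $\sigma_u$, the remaining taxa are independent of these patterns and have the same law in both models. Revealing $\sigma_u$ can only increase either divergence. With $\bar M_i=\max|M_i|$, we get
$$\mathrm{TV}(P,Q)\le\frac\varphi2\bar M_1\bar M_2,\qquad \chi^2(P\|Q)\le\varphi^2\prod_{i=1}^2\mathbb E\frac{M_i^2}{1+\theta M_i}\le\varphi^2\prod_{i=1}^2\frac{\bar M_i^2}{1-\theta^2\bar M_i^2}.\tag{4}$$
The last step uses the symmetry of $M_i$.

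To bound $\bar M_i$, we use the usual recursion for conditional means on a tree. A branch consisting of one pendant edge $e'$ has $M=\pm\theta(e')$. A branch consisting of an edge $e'$ followed by two branches with values $M',M''$ has
$$M=\theta(e')\frac{M'+M''}{1+M'M''}.$$
The fraction is odd and is increasing in each argument, so
$$\bar M\le\theta(e')(\bar M'+\bar M''),\qquad \frac{1-\bar M}2\ge\max\left\{p(e'),\ \frac{1-\bar M'}2\cdot\frac{1-\bar M''}2\right\}.$$
By induction, $\bar M_i$ is at most the sum of $\theta(v,\cdot)$ over the taxa of branch $i$. Likewise, $(1-\bar M_i)/2$ is at least the product of $p(e')$ over the edges of $K$ in that branch. In particular,
$$\bar M_1\le n\theta_z\le n\theta_w,\qquad\bar M_2\le n\theta_w,\qquad(1-\bar M_1)(1-\bar M_2)\ge\prod_{e'\in K}p(e').\tag{5}$$

We now combine (3), (4) and (5). The total variation bound gives $k\varphi\bar M_1\ge8/5$. Hence $k\varphi\ge1$, and if $\bar M_1>1/2$ then $k\varphi\bar M_1^2\ge4/5$. If $\bar M_1\le1/2$, use the $\chi^2$ bound instead. Its first factor is at most $\frac43\bar M_1^2$ and its second is at most $1/\varphi$, so $k\varphi\bar M_1^2\ge3/4$. Since $\bar M_1\le n\theta_z$, this proves part 1.

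In part 2, both $\bar M_i$ are at most $n\theta_w\le1/2$. Hence $1\le k\varphi^2(\frac43n^2\theta_w^2)^2$, as required. Part 3 follows from $1-\theta^2\bar M_i^2\ge1-\bar M_i$. □

For an internal edge $e$, let $\beta(e)$ be the minimum, over leaf-to-leaf paths through $e$, of the largest mutation probability on the path. Call $e$ *$j$-narrow* if either $p(e)=\beta(e)$, or beyond one of its endpoints there is a cut of at most $j$ edges, each with mutation probability at least $\beta(e)$.

**Lemma 7.** *If $T$ is $k$-certifiable and $j\ge2$, the representative quadruple of a $j$-narrow edge has $W>0$ and $\Gamma\le8n^5k^{2-1/j}$.*

*Proof.* We have $W=\varphi\,\theta_x\theta_y\theta_z\theta_w>0$ and $\Lambda\le\max\{\theta_x,\theta_z\}\max\{\theta_y,\theta_w\}$. Put $\mu=\min\{\theta_y,\theta_w\}$. Part 1 of Lemma 6, at both endpoints, gives
$$\Gamma\le\frac{h}{\varphi^2\mu^2\min\{\theta_x,\theta_z\}^2}\le\frac{2n^2kh}{\varphi\mu^2}.$$
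If $\mu\le1/(2n)$, part 2 of Lemma 6 and $h\le1/2$ give $\Gamma\le2n^4k^{3/2}$, which suffices. Otherwise $\Gamma\le8n^4k\,h/\varphi$, and it remains to show that $h/\varphi\le nk^{1-1/j}$.

Among pairs of taxa separated by $e$, the pair $y,w$ has the smallest probability of disagreement, namely $h$. A union bound along the path defining $\beta(e)$ therefore gives $h\le n\beta(e)$. If $p(e)=\beta(e)$, then $\varphi=4p(e)(1-p(e))\ge\beta(e)$ and we are done. Otherwise part 3 of Lemma 6 gives $\beta(e)^j\le k\varphi^2$. Since $j\ge2$ and $\varphi\ge1/k$,
$$h/\varphi\le nk^{1/j}\varphi^{2/j-1}\le nk^{1-1/j}.\qquad\square$$

**Lemma 8.** *For $2\le j\le n-2$, every model tree contains a connected set of $j-1$ internal edges that are all $j$-narrow.*

*Proof.* The $n-3$ internal edges form a connected set, so we may assume that one of them is not $j$-narrow. Call an endpoint $v$ of an internal edge $e$ *remote* if every path from $v$ to a taxon on its side contains an edge with mutation probability at least $\beta(e)$. If $e$ is not $j$-narrow, then $p(e)<\beta(e)$, and by the definition of $\beta(e)$ it has a remote endpoint.

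Among edges that are not $j$-narrow, choose $e=uv$ with remote endpoint $v$ so that the side of $v$ has as few taxa as possible. Write $\beta=\beta(e)$. Let $J$ be the set of edges on this side that lie on paths from $v$ using only mutation probabilities less than $\beta$. This set is connected, and its edges are internal because $v$ is remote.

The other edges of this side that meet $v$ or an edge of $J$ form a cut beyond $v$. There are $|J|+2$ of them, and each has mutation probability at least $\beta$. Since $e$ is not $j$-narrow, $|J|\ge j-1$.

Let $e'\in J$, and let $v'$ be its endpoint farther from $v$. Any path from $v'$ to a taxon on its side has largest mutation probability at least $\beta$. Extend it through $e'$ to $v$, across $e$, and on to a taxon along the path defining $\beta(e)$. The added edges have mutation probability at most $\beta$, so the largest value is unchanged. That value is therefore at least $\beta(e')$.

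Thus $v'$ is a remote endpoint of $e'$, and its side has fewer taxa than the side of $v$. By the choice of $e$, the edge $e'$ is $j$-narrow. Any connected set of $j-1$ edges of $J$ proves the lemma. □

*Proof of Theorem 2.* Accuracy and running time were established in Section 3.3. Let $J$ be the set of $j-1$ edges given by Lemma 8. By Lemma 7, their representative quadruples have cost at most $8n^5k^{2-1/j}$. Since $320000\cdot8\le20^5$, Lemma 4 shows that with probability at least $1-\delta$ all their splits are accepted and no false split is accepted. By Lemma 5, Algorithm 3 then returns a correct forest with a component of at least $j+2$ taxa. □

For methods of order $t>2$ we have proved only the lower bound. We do not know the exact exponents in that case.
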